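\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Eh}{\widehat{\mathbb{E}}}
\newcommand{\Eo}{\overline{\mathbb{E}}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\hel}{\mathsf{h}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\loss}{\mathrm{loss}}
\newcommand{\clip}[1]{|#1|_{\wedge}}
\allowdisplaybreaks

\title{Online RLHF with General Function Approximation:\\ Separating the Link, the Dimension and the Class Size}
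\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regret bounds for online reinforcement learning from human feedback (RLHF) with general function approximation multiply three quantities: the inverse slope $\kappa$ of the link, a dimension $d$, and the log-covering number $L$ of the class. For Thompson sampling, Feng and Fu state a bound of order $\kappa\sqrt{dLT}$. Under the Bradley--Terry--Luce link, $\kappa$ is exponential in the horizon. We separate the three quantities for this link. Up to logarithms and powers of the horizon, Thompson sampling with a replayed comparator has Bayesian regret $\sqrt{dLT}+\sqrt{\kappa T}+\kappa L$, with known or unknown transitions. With known transitions, a debiased algorithm has regret $(d+\sqrt\kappa)\sqrt T+\kappa dL$, so the size of the class leaves the leading term. We also prove a lower bound. It shows that the first bound is optimal for every $T$ when $L\le d$, and that the optimal coefficient of $\sqrt T$ is $\sqrt{d\min\{d,L\}}+\sqrt\kappa$ in general.
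\end{abstract}

\section{Introduction}
In online RLHF the learner runs two policies in each round and is told which of the two trajectories is preferred. The label depends on the difference of the returns through a link function. Where the link is flat, labels say little about that difference. The usual way to account for this is to multiply the regret by the largest inverse slope $\kappa$ of the link, or by its square root.

Feng and Fu \cite{FF} study Thompson sampling (TS) for this problem with a general class of action-value functions. Their main theorem states a Bayesian regret bound
\[
\widetilde O\big(\kappa H\sqrt{dT\log N_{[]}}\big),
\]
where $H$ is the horizon, and $d$ and $N_{[]}$ are the Bellman eluder (BE) dimension and the bracketing number of a completed function class. Their analysis takes the transitions as known and assumes that the completed class is closed under the Bellman operator. For the Bradley--Terry--Luce (BTL) link, $\kappa=2+e^H+e^{-H}$. The bound thus multiplies an exponential in the horizon by both the dimension and the size of the class.

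We show that this product is not the true cost. In the summary below the link is BTL, $L$ is the log-covering number of the original class, and logarithms and powers of $H$ are omitted.

First, we change the comparator in TS from the previous policy to a random earlier policy. The Bayesian regret is then at most
\[
\sqrt{dLT}+\sqrt{\kappa T}+\kappa L
\]
(Theorem~\ref{thm:ts}). No completeness is needed when the transitions are known. Under completeness the bound holds for unknown transitions, and a model-free optimistic variant attains it with high probability in every fixed MDP. For other links we separate $\kappa$ from $d$.

Second, with known transitions we remove $L$ from the leading term. An elimination algorithm with debiased value estimates has regret at most
\[
(d+\sqrt\kappa)\sqrt T+\kappa dL
\]
(Theorem~\ref{thm:debias}). For large classes this is an improvement even when $H$ and $\kappa$ are constants.

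Third, every learner can be forced to have regret
\[
\min\big\{T,\ \sqrt{d\min\{d,L\}T}+\sqrt{\kappa T}+(\kappa+d)L\big\}
\]
(Theorem~\ref{thm:lower}). Apart from the omitted factors, the only gap is in the term that does not grow with $T$, and only when $L>d$.

\subsection{Related works}
{\bf Dueling bandits.} When the learner chooses the compared items, it can steer away from the flat part of the link. Chen et al.\ \cite{SEPOPO} obtain sample complexity polynomial in the reward range. Zhang et al.\ \cite{SICDB} and Ben Yahmed et al.\ \cite{GINOP} move $\kappa$ to a lower-order term for general reward classes. In a stochastic MDP the learner chooses only the laws of the compared trajectories, and Theorem~\ref{thm:lower} shows that $\kappa$ must then appear in the $\sqrt T$ term.

{\bf RLHF theory.} Regret bounds for linear rewards \cite{Saha,WuSun,SOK} multiply the dimension by a power of $\kappa$. For example, \cite{SOK} obtains $\widetilde O(\sqrt{\kappa d^3T})$. General function approximation is treated in \cite{ChenHITL,WLJ,WuSun,CJRX,FF}, and recent work considers imperfect labelers \cite{Shi} and kernel MDPs \cite{Pav}. We know of no published bound on value regret in stochastic MDPs with either of the two forms above. The closest works are \cite{FF}, the model-based TS of Wu and Sun \cite{WuSun}, and the PAC bounds of Chen et al.\ \cite{CJRX} under coverability. The proof in \cite{FF} applies a likelihood bound to each step separately, although the labels depend only on whole returns. We could not verify that step, and we do not rely on their theorem.

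{\bf Thompson sampling and other tools.} We analyze TS through confidence sets, following Russo and Van Roy \cite{RVR}. Our Bellman test is that of \cite{JLM}. Its use with a hypothesized reward, and the centering of values, follow \cite{CJRX}. Comparators drawn from past play appear in \cite{AKJ,XPO}, and our calibration test resembles multicalibration \cite{HKRR}. The second algorithm combines phased elimination \cite{LSW} with the one-step correction of semiparametric statistics \cite{DML}, which has been used for inference from preferences in \cite{FRW}. Two of our lower bounds use Wyner's soft covering idea \cite{Wyner}.

\section{Preliminary}
{\bf Notation.} We write $x\lesssim y$ if $x\le Cy$ for an absolute constant $C$. The clipped absolute value $\clip{x}=\min\{1,|x|\}$ satisfies the triangle inequality. The squared Hellinger distance between Bernoulli laws is $\hel^2(p,q)=(\sqrt p-\sqrt q)^2+(\sqrt{1-p}-\sqrt{1-q})^2$. Throughout, $H,T\ge2$, $\delta\in(0,1)$ and $\iota=\log(8HT/\delta)$. All functions and selections are assumed measurable.

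{\bf Markov decision processes.} The MDP has horizon $H$, a fixed initial state $s_1$, transition kernels $P_h$ and rewards $r_h^*\in[0,1]$. For a reward function $r$ and a trajectory $\tau$, the return is $r(\tau)=\sum_hr_h(s_h,a_h)$. The value of a policy at $s_1$ is $V^\pi$, the optimal value is $V^*$, and the optimal action-value function is $Q^*$.

{\bf Preference feedback.} In round $t$ the learner picks two policies $\pi_t,\pi_t'$ and observes $Z_t=(\tau_t,\tau_t',o_t)$. The trajectories are drawn independently from these policies, and $o_t$ is Bernoulli with mean $\Phi(r^*(\tau_t)-r^*(\tau'_t))$. We write $p^r=\Phi(r(\tau)-r(\tau'))$ and
\[
\Reg(T)=\sum_{t=1}^T\big(2V^*-V^{\pi_t}-V^{\pi_t'}\big).
\]

\begin{assumption}[Link]\label{as:link}
The link $\Phi:\R\to[0,1]$ is known, and $\kappa^{-1}\le\Phi'\le\bar\kappa^{-1}$ on $[-H,H]$. We let $\kappa_0\le\kappa$ satisfy $\Phi'\ge\kappa_0^{-1}$ on $[-2,2]$.
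\end{assumption}
Necessarily $\kappa\ge2H$ and $\kappa_0\ge4$. The BTL link is $\sigma(x)=1/(1+e^{-x})$. For it we take $\kappa=2+e^H+e^{-H}$ and $\kappa_0=2+e^2+e^{-2}$.

\subsection{Function approximation}
A hypothesis is a pair $\theta=(f,r)$ with $f_h\in[0,H-h+1]$, $f_{H+1}=0$ and $r_h\in[0,1]$. Let $V_h^f(s)=\max_af_h(s,a)$, and let $\pi_f$ be the greedy policy with fixed tie-breaking. The learner knows a class $\Theta$ of hypotheses.

\begin{assumption}[Realizability]\label{as:real}
$\theta^*=(Q^*,r^*)\in\Theta$.
\end{assumption}
\begin{assumption}[Completeness]\label{as:comp}
There are known classes $\Bc_h$ of $[0,H]$-valued functions such that $r_h+P_hV^f_{h+1}\in\Bc_h$ for all $(f,r)\in\Theta$.
\end{assumption}
Suppose that $\Theta$ and each $\Bc_h$ contain a sup-norm cover of size at most $N$ and radius $\alpha=\min\{1,\bar\kappa\}/(HT)$. We set $L=\log N+\iota$.

{\bf Known transitions.} In the setting of \cite{FF} the learner has $P$ and a value class $\Fc=\prod_h\Fc_h$ containing $Q^*$. Each $f$ determines the reward $r^f_h=f_h-P_hV^f_{h+1}$. In this case we always take $\Theta=\{(f,r^f):f\in\Fc,\ r^f\in[0,1]\}$. Assumption~\ref{as:comp} then holds automatically with $\Bc_h=\Fc_h$, and we can take $\log N\le\sum_h\log N_{[]}(\alpha/2,\Fc_h,\|\cdot\|_\infty)$. We put $\chi=0$ in this case and $\chi=1$ otherwise.

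\subsection{Bellman eluder dimension}
Let $\Tc_hf_{h+1}=r_h^*+P_hV^f_{h+1}$ and $\Ec(f,\pi)=\sum_h\E_\pi[(f_h-\Tc_hf_{h+1})(s_h,a_h)]$. Telescoping gives \cite{Jiang}
\begin{equation}\label{eq:tele}
\Ec(f,\pi_f)=V_1^f(s_1)-V^{\pi_f}.
\end{equation}
A distribution $\nu$ is $\epsilon$-independent of $\nu_1,\dots,\nu_k$ for a class $\Cc$ if some $e\in\Cc$ has $\sum_i(\E_{\nu_i}e)^2\le\epsilon^2$ and $|\E_\nu e|>\epsilon$. The dimension $\dim_{\rm DE}(\Cc,\Pi,\epsilon)$ is the greatest length of a sequence in $\Pi$ whose terms are $\epsilon'$-independent of their predecessors, for some $\epsilon'\ge\epsilon$. The BE dimension \cite{JLM} is its maximum over $h$ for the step-$h$ Bellman residuals. The family $\Pi_h$ consists either of all point masses or of the step-$h$ laws of the greedy policies. Our proofs use the following condition, which Proposition~\ref{prop:comp} derives from low BE dimension after completion.

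\begin{assumption}[Dimension]\label{as:dim}
For an integer $d\ge1$ there are vectors $x_{f'},y_f\in\R^{dH}$, not necessarily known, with $|\Ec(f,\pi_{f'})-\langle x_{f'},y_f\rangle|\le H/\sqrt T$ for all $f,f'$ occurring in $\Theta$.
\end{assumption}
For example, it holds under Q-type Bellman rank $d$. It also holds if there are at most $d$ greedy policies, however large the reward class is.

\section{Posterior sampling}
In the Bayesian setting the MDP is drawn from a known prior, and TS samples from the conditional law of $\theta^*$ given the history. With known transitions and prior $p_0$, this law after $n$ rounds is proportional to
\[
p_0(d\theta)\prod_{k\le n}p^r(\tau_k,\tau_k')^{o_k}\big(1-p^r(\tau_k,\tau_k')\big)^{1-o_k},
\]
as in \cite{FF}. With unknown transitions it is a marginal of the posterior over MDPs. Our bounds do not depend on the complexity of the family of transition kernels.

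\subsection{Function class completion}
Feng and Fu enlarge $\Fc$ to a class $\Gc$ that contains every posterior. We read this as closure under mixtures, and we also allow changes of sign. Thus the completed residual class is
\[
\Cc_h=\mathrm{conv}\{\pm(f_h-\Tc_hf_{h+1}):(f,r)\in\Theta\}.
\]
\begin{proposition}\label{prop:comp}
If $\dim_{\rm DE}(\Cc_h,\Pi_h,T^{-1/2})\le d$ for all $h$, for either choice of $\Pi_h$, then Assumption~\ref{as:dim} holds.
\end{proposition}
\begin{proof}
Fix $h$ and let $\epsilon=T^{-1/2}$. Take an $\epsilon$-independent sequence $\nu_1,\dots,\nu_k$ that cannot be extended, so $k\le d$. Put $Ae=(\E_{\nu_i}e)_{i\le k}$. For $\nu\in\Pi_h$, $\|Ae\|\le\epsilon$ implies $|\E_\nu e|\le\epsilon$. Scaling $e$ towards zero gives $|\E_\nu e|\le\max\{\epsilon,\|Ae\|\}$ on all of $\Cc_h$. If $\Pi_h$ consists of point masses, this extends to every $\nu$ by averaging. Hence
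\[
\sup_{e\in\Cc_h}\min_{\|x\|\le1}\big(\E_\nu e-\langle x,Ae\rangle\big)\le\epsilon .
\]
By the minimax theorem and symmetry, some $x_\nu$ satisfies $|\E_\nu e-\langle x_\nu,Ae\rangle|\le\epsilon$ for all $e\in\Cc_h$. Concatenate these vectors over $h$.
\end{proof}
The signs cost only a change of scale if, as in \cite{FF}, the truth may be any member of a convex class $\Gc$ that is closed under the Bellman operator. In that case $\Cc_h\subseteq\Gc_h-\Gc_h$. If differences $u_i-v_i$ witness an independent sequence of length $d+1$, then the functions $(u_i-v_i)/(d+1)$ witness it at a scale $d+1$ times smaller. They all lie in $\Gc_h-\bar v$, where $\bar v\in\Gc_h$ is the average of the $v_i$.

\section{Thompson sampling with replay, and debiasing}
\subsection{Algorithms}
\begin{algorithm}[ht]
\caption{Thompson sampling with a replayed comparator}\label{alg:ts}
\begin{algorithmic}[1]
\FOR{$t=1,\dots,T$}
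\STATE Draw $\theta^t=(f^t,r^t)$ from the posterior and set $\pi^t=\pi_{f^t}$.
\STATE Draw $(I_t,J_t)$ uniformly from the $2t-1$ pairs of positive integers whose maximum is $t$.
\STATE Run $\pi_t=\pi^{I_t}$ and $\pi_t'=\pi^{J_t}$, and observe $Z_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

{\bf Replay.} Let $\mu_k$ be the trajectory law of $\pi^k$ and let $\bar\mu_n=n^{-1}\sum_{k\le n}\mu_k$. Write $\E_k$ for expectation given the MDP, the first $k-1$ rounds and $\theta^k$. Define
\[
\Eh_n\psi=\frac1{n^2}\sum_{k\le n}(2k-1)\psi(Z_k),\qquad
\Eo_n\psi=\frac1{n^2}\sum_{k\le n}(2k-1)\E_k\psi(Z_k).
\]
Every ordered pair of the first $n$ policies occurs once in the second sum. So $\Eo_n$ is exactly the expectation for two independent trajectories from $\bar\mu_n$ and their label.

{\bf Confidence set.} Let $\phi(x)=\max\{0,1-|x|\}$ and
\[
\psi^r_{x,y}(Z)=\phi(r(\tau)-x)\,\phi(r(\tau')-y)\,(o-p^r).
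\]
Let $\loss(r;Z)$ be the negative log-likelihood of $o$ for BTL, and $(o-p^r)^2$ for other links. Let $(s_h^k,a_h^k)_h$ be the trajectory $\tau_k$ if $I_k=k$ and $\tau_k'$ otherwise, and put
\[
\mathcal L_{n,h}(u;\theta)=\sum_{k\le n}\big((u-r_h)(s_h^k,a_h^k)-V^f_{h+1}(s_{h+1}^k)\big)^2 .
\]
For a large absolute constant $C_0$, the set $\Vc_n$ consists of the $\theta=(f,r)\in\Theta$ that pass these tests:
\begin{enumerate}
\item[(T1)] $\mathcal L_{n,h}(f_h;\theta)\le\inf_{u\in\Bc_h}\mathcal L_{n,h}(u;\theta)+C_0H^2L$ for all $h$.
\item[(T2)] $\sum_{k\le n}\loss(r;Z_k)\le\inf_{(f',r')\in\Theta}\sum_{k\le n}\loss(r';Z_k)+C_0L$.
\item[(T3)] For BTL only: $|\Eh_n\psi^r_{x,y}|\le C_0\big(\sqrt{e^{-|x-y|}\iota/n}+\iota/n\big)$ for all $x,y\in[-H,2H]$.
\end{enumerate}
TS never computes this set. The \emph{optimistic variant} replaces the posterior draw by a maximizer over $\Vc_{t-1}$, up to $1/T$, of the centered value
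\[
W_t(\theta)=V_1^f(s_1)-\Eh_{t-1}[r(\tau)].
\]
It chooses arbitrarily if $t=1$ or the set is empty. It needs neither a prior nor a transition model.

{\bf Debiasing.} Now let the transitions be known and the link be BTL. Then $\Ec(f,\pi)=\E_\pi r(\tau)-V^\pi$. By Assumption~\ref{as:dim}, the known matrix $(\E_\pi r(\tau))_{\pi,r}$, with rows indexed by greedy policies, is entrywise within $H/\sqrt T$ of a matrix of rank at most $dH+1$. The learner can therefore fix features $x_\pi\in\R^{dH+1}$ in which $V^\pi$ is linear up to error $H/\sqrt T$. Define the \emph{bins} of a reward function by
\[
S_i(r)=\{\tau:i-\tfrac12\le r(\tau)<i+\tfrac12\},\qquad i=0,\dots,H.
\]
The routine $\textsc{Debias}$ takes a finite policy set $\Pi$, features $x_\pi\in\R^D$, a sample size $n$, and a mode, which is local or global.
\begin{enumerate}
\item Take the design $\rho$ and the normalized features $\tilde x_\pi$ of Lemma~\ref{lem:known}(c). Write $\E_\rho$ for expectation when both policies are drawn independently from $\rho$, with $\tilde x$ the feature of the first policy.
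\item Play $n$ such rounds. Let $\hat r$ minimize their total log loss over $\Theta$, up to an additive $1$. Put $\hat\Delta=\hat r(\tau)-\hat r(\tau')$ and $\hat m_i=\E_\rho\mathbf 1\{\tau\in S_i(\hat r)\}$.
\item In local mode, if $\tau\in S_i(\hat r)$ and $\hat m_i\ge1/\kappa$, set $\Upsilon(\tau,\tau')=\mathbf 1\{\tau'\in S_i(\hat r)\}/\hat m_i$. In all other cases set $\Upsilon=1$.
\item Play $n$ fresh rounds in the same way, and return
\[
\hat u=\E_\rho[\tilde x\,\Upsilon\hat\Delta]+\frac1n\sum_{\text{fresh rounds}}\tilde x\,\Upsilon\,\frac{o-\sigma(\hat\Delta)}{\sigma'(\hat\Delta)} .
\]
\end{enumerate}
Let $\varepsilon_n=C_0H^3\big((d+\sqrt\kappa)\sqrt{\iota/n}+\kappa dL/n\big)$.

\begin{algorithm}[ht]
\caption{Elimination with local and global debiasing}\label{alg:debias}
\begin{algorithmic}[1]
\STATE Let $\Pi$ be the set of greedy policies of a finite $\alpha$-cover of $\Theta$.
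\FOR{$n=1,2,4,\dots$, until $T$ rounds have been played}
\STATE Run $\textsc{Debias}(\Pi,x,n,\text{local})$ to get $\rho,\tilde x,\hat r,\hat u$. Set $U(\pi)=\langle\tilde x_\pi,\hat u\rangle$.
\STATE Set $z_{\pi,i}=\langle\tilde x_\pi,\E_\rho[\tilde x\,\mathbf 1\{\tau\in S_i(\hat r)\}]\rangle$ and $z_\pi=(1,z_{\pi,0},\dots,z_{\pi,H})$.
\STATE Run $\textsc{Debias}(\Pi,z,n,\text{global})$ to get $\rho',\tilde z,\hat u'$.
\STATE Set $\hat V(\pi)=U(\pi)+\langle\tilde z_\pi,\hat u'-\E_{\rho'}[\tilde z\,U]\rangle$.
\STATE Keep in $\Pi$ the policies with $\hat V(\pi)\ge\max_\Pi\hat V-2\varepsilon_n$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

{\bf Computation.} Our results are statistical. We do not claim that any of these algorithms runs in polynomial time.

\subsection{Theoretical guarantee}
\begin{theorem}[Regret of Algorithm~\ref{alg:ts}]\label{thm:ts}
For the BTL link let
\begin{equation}\label{eq:btl}
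B_T=H^3\big(\sqrt{dLT}+\sqrt{\kappa T}+\kappa L\big).
\end{equation}
For any link, including BTL, one may instead take
\begin{equation}\label{eq:gen}
B_T=\min\big\{\kappa_0H^3\sqrt{dLT}+\kappa H\sqrt{LT},\ \ (\kappa+\chi H^2)\sqrt{dHLT}\big\}.
\end{equation}
\begin{enumerate}
\item[(1)] For every prior under which Assumptions~\ref{as:link}--\ref{as:dim} hold almost surely, Algorithm~\ref{alg:ts} satisfies $\E\,\Reg(T)\lesssim\iota^3B_T$, with $\delta=1/T$.
\item[(2)] In every MDP satisfying these assumptions, the optimistic variant has $\Reg(T)\lesssim\iota^3B_T$ with probability at least $1-\delta$.
\end{enumerate}
\end{theorem}
With known transitions, the second term of \eqref{eq:gen} is $\widetilde O(\kappa H\sqrt{dT\max_h\log N_{[]}(\Fc_h)})$. This is the rate stated in \cite{FF}, without completeness and with the bracketing number of the original class. The other two expressions remove the product of $\kappa$ and $d$.

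\begin{theorem}[Regret of Algorithm~\ref{alg:debias}]\label{thm:debias}
Let the transitions be known and the link be BTL. Under Assumptions~\ref{as:real} and~\ref{as:dim}, with probability at least $1-\delta$,
\[
\Reg(T)\lesssim\iota H^3\big((d+\sqrt\kappa)\sqrt T+\kappa dL\big).
\]
\end{theorem}
For example, fix $H$ and $d$, and let the metric entropy at radius $\alpha$ be $\alpha^{-\gamma}$ with $\gamma\le1/2$. The regret is $\widetilde O(\sqrt T)$, whereas $\sqrt{LT}$ has order $T^{(1+\gamma)/2}$.

\begin{theorem}[Lower bound]\label{thm:lower}
There is an absolute constant $H_0$ with the following property. Let the link be BTL, $H\ge H_0$, $d\ge8$ and $\ell\ge10\log d$. For every $T$ there are known transitions and a class $\Theta$ with $\log|\Theta|\le\ell$, satisfying Assumption~\ref{as:dim} for every $\theta^*\in\Theta$, such that under the uniform prior every learner has
\[
\E\,\Reg(T)\gtrsim\frac1{H^2}\min\Big\{T,\ \sqrt{\frac{d\min\{d,\ell\}\,T}{\log d}}+\sqrt{\kappa T}+(\kappa+d)\ell\Big\}.
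\]
\end{theorem}
The regret never exceeds $2HT$. So the upper and lower bounds agree, up to logarithms and powers of $H$, in each of three cases: $\ell\le d$; $T\ge(\kappa\ell)^2$; and $\min\{\kappa,d\}$ bounded.

\subsection{Key ideas}
Comparisons inside one bin take place where the link is steep. They determine the reward on that bin up to an additive constant. Only $H+1$ such constants remain to be learned from the flat part of the link.

To state this, write $S_i=S_i(r^*)$. Given $n$ and $\theta=(f,r)$, put
\[
g(\tau)=r(\tau)-r^*(\tau),\qquad \bar g=\int g\,d\bar\mu_n,\qquad m_i=\bar\mu_n(S_i).
\]
The \emph{offset} $c_i$ is a median of $g$ on $S_i$ under $\bar\mu_n$, with $c_i=0$ if $m_i=0$.

\begin{lemma}\label{lem:key}
On the event of Lemma~\ref{lem:good}, for all $n\le T$ and $\theta\in\Vc_n$,
\begin{align}
\sum_im_i\int_{S_i}(g-c_i)^2\,d\bar\mu_n&\lesssim\kappa_0^2H^2L/n,\label{eq:key1}\\
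\max_i\ nm_i|c_i-\bar g|&\lesssim\Lambda.\label{eq:key2}
\end{align}
Here $\Lambda=\kappa\sqrt{LT}$ for any link. For BTL one may take $\Lambda=H^2(\sqrt{LT}+\sqrt{\kappa\iota T}+\kappa L)$.
\end{lemma}
The BTL bound rests on test (T3). Only the true reward needs to pass this test, so its threshold contains no $\log N$. A candidate and the truth are tested on almost the same comparisons, and $\log N$ enters only through the difference between the two tests.

In Algorithm~\ref{alg:debias}, the one-step correction makes the error of $\hat r$ enter at second order. The local call then determines all policy values up to $H+1$ unknown numbers. The global call pays the factor $\kappa$ in variance, but works in dimension $H+2$.

\subsection{Proof sketch of Theorem~\ref{thm:ts}}
The full proof is in Appendices~\ref{app:est} and~\ref{app:ts}.

{\bf Step I: Centering.} The true and sampled centered values have equal expectation. This reduces the regret to centered Bellman errors. Replay costs one logarithm.

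{\bf Step II: Errors inside bins.} Subtracting the offsets raises the rank of the Bellman error matrix by at most $H+1$. We apply an elliptical potential bound to \eqref{eq:key1}, with weights that account for rarely visited bins. This step involves $d$ but not $\kappa$.

{\bf Step III: Offsets.} By \eqref{eq:key2}, the offset error of a bin is inversely proportional to its accumulated mass. Summing gives $H\iota\Lambda$, which involves $\kappa$ but not $d$.

\section{Conclusion}
Under the BTL link, the cost of the link adds to the cost of exploration. With known transitions, the size of a large class matters only in a lower-order term. Three questions remain. For $L>d$ that term lies between $(\kappa+d)L$ and $\kappa dL$. We do not know whether TS attains the bound of Theorem~\ref{thm:debias}, or whether that bound holds with unknown transitions. We have also not optimized the powers of $H$.

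\appendix
\section{Estimation error}\label{app:est}
\subsection{Concentration}
For a hypothesis $\theta=(f,r)$ write $p=p^{r^*}$, $q=p^r$ and $\hel=\hel(p,q)$.

\begin{lemma}\label{lem:good}
Fix the MDP, and choose $\theta^t\in\Theta$ in Algorithm~\ref{alg:ts} by any rule based on the history. With probability at least $1-\delta/2$, the following hold for all $n\le T$.
\begin{enumerate}
\item[(a)] $\theta^*\in\Vc_n$.
\item[(b)] Every $\theta\in\Vc_n$ has $\sum_{k\le n}(\Ec(f,\pi^k)-\int g\,d\mu_k)^2\lesssim\chi H^4L$ and $\Eo_n(p-q)^2\lesssim L/n$. For BTL, also $\Eo_n\hel^2\lesssim L/n$.
\item[(c)] Every $\theta\in\Theta$ has $|\Eh_n[g(\tau)]-\bar g|\lesssim H\sqrt{L/n}$.
\item[(d)] For BTL, every $\psi=\psi^{r^*}_{x,y}-\psi^r_{x',y'}$ with $\theta\in\Theta$ and $x,y,x',y'\in[-H,2H]$ has $|\Eh_n\psi-\Eo_n\psi|\lesssim\sqrt{(L/n)\Eo_n\psi^2}+L/n$.
\end{enumerate}
\end{lemma}
\begin{proof}
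\emph{Squared losses.} Let $u^\theta=r_h+P_hV^f_{h+1}$. For $u\in\Bc_h\cup\{f_h\}$, let $\xi_k$ be the $k$th term of $\mathcal L_{n,h}(u;\theta)-\mathcal L_{n,h}(u^\theta;\theta)$. Then
\[
|\xi_k|\le H^2,\qquad \E_k\xi_k=\E_{\pi^k}(u-u^\theta)^2,\qquad \E_k\xi_k^2\le4H^2\E_k\xi_k .
\]
Apply Lemma~\ref{lem:known}(a) with $\lambda=1/(8H^2)$, and take a union bound over $n$, $h$ and the covers. Moving to the covers changes each $\xi_k$ by $O(H\alpha)$. Thus, uniformly,
\[
\sum_{k\le n}\xi_k\ge\frac12\sum_{k\le n}\E_{\pi^k}(u-u^\theta)^2-O(H^2L).
\]
Since $u^{\theta^*}=Q_h^*$, the truth passes (T1). Since $u^\theta\in\Bc_h$, any $\theta$ that passes (T1) has $\sum_k\E_{\pi^k}(f_h-u^\theta)^2\lesssim H^2L$. Now
\[
\Ec(f,\pi^k)-\int g\,d\mu_k=\sum_h\E_{\pi^k}[f_h-r_h-P_hV_{h+1}^f],
\]
which vanishes when $\chi=0$. Cauchy--Schwarz gives the first claim of (b). For links other than BTL, the same argument with target $o$ gives
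\[
\sum_{k\le n}\big(\loss(r;Z_k)-\loss(r^*;Z_k)\big)\ge\frac12\sum_{k\le n}\E_k(p-q)^2-O(L).
\]

\emph{Log loss.} For BTL, $\E_k\exp\{-\frac12(\loss(r;Z_k)-\loss(r^*;Z_k))\}=1-\frac12\E_k\hel^2$. Both the loss and $\hel^2$ are $O(1)$-Lipschitz in $r(\tau)-r(\tau')$. Markov's inequality for the associated supermartingale, with a union bound, gives
\begin{equation}\label{eq:mle}
\sum_{k\le n}\big(\loss(r;Z_k)-\loss(r^*;Z_k)\big)\ge\sum_{k\le n}\E_k\hel^2-O(L)
\end{equation}
uniformly over $\Theta$. So the truth passes (T2) for either loss. The rest of (b) follows from $|p-q|\le\hel$ and from $\Eo_n\psi\le\frac2n\sum_k\E_k\psi$ for $\psi\ge0$.

\emph{Weighted averages.} Let $\Psi$ be a class of functions bounded by $2$, with a sup-norm cover of radius $O(1/T)$ and log-size $O(\beta)$, where $\beta\ge\iota$. The martingale differences $\frac{2k-1}{2n}(\psi(Z_k)-\E_k\psi)$ are bounded by $4$. Their conditional variances sum to at most $n\Eo_n\psi^2$. Apply Lemma~\ref{lem:known}(a) with a union bound over $n$, the cover, both signs and dyadic $\lambda\in[1/(8T),1/4]$. This gives
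\[
|\Eh_n\psi-\Eo_n\psi|\lesssim\sqrt{(\beta/n)\Eo_n\psi^2}+\beta/n\qquad(\psi\in\Psi).
\]
Taking $\beta=L$ proves (d). It also proves (c), using the class $\{g/H\}$ when $n\ge L$ and the trivial bound otherwise. For the class $\{\psi^{r^*}_{x,y}\}$ we may take $\beta=\iota$. Its members have $\Eo_n\psi=0$ and $\Eo_n\psi^2\le e^{2-|x-y|}$, so the truth passes (T3).
\end{proof}

\subsection{Proof of Lemma~\ref{lem:key}}
Write $\mu=\bar\mu_n$, $\eta=L/n$, $X=r^*(\tau)$ and $Y=r(\tau)$, so $g=Y-X$. Primes refer to $\tau'$. Because $c_i$ is a median,
\begin{equation}\label{eq:median}
\mu\big(S_i\cap\{|g-y|\ge|c_i-y|\}\big)\ge m_i/2\qquad\text{for every }y\in\R.
\end{equation}

{\bf Any link.} On $S_i\times S_i$ we have $|X-X'|\le1$, hence $|p-q|\ge\clip{g-g'}/\kappa_0$. Sum over these disjoint sets and integrate out $\tau'$ using \eqref{eq:median}. Lemma~\ref{lem:good}(b) gives $\sum_im_i\int_{S_i}\clip{g-c_i}^2d\mu\lesssim\kappa_0^2\eta$. Since $|g-c_i|\le2H\clip{g-c_i}$, this proves \eqref{eq:key1}.

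Everywhere $|p-q|\ge|g-g'|/\kappa$, so $\mathrm{Var}_\mu(g)\lesssim\kappa^2\eta$. By \eqref{eq:median}, $m_i(c_i-\bar g)^2\le2\mathrm{Var}_\mu(g)$. This proves \eqref{eq:key2} with $\Lambda=\kappa\sqrt{LT}$. From now on the link is BTL.

{\bf Step 1: Neighboring bins.} Let $A_i=S_{i-1}\cup S_i\cup S_{i+1}$, where bins with indices outside $[0,H]$ are empty. On $A_i\times S_i$ we have $|X-X'|\le2$. Lemma~\ref{lem:logit}(a) and \eqref{eq:median} give
\begin{equation}\label{eq:near}
m_i\int_{A_i}\clip{g-c_i}^2\,d\mu\lesssim\eta .
\end{equation}
A second use of \eqref{eq:median} gives $m_im_j\clip{c_i-c_j}^2\lesssim\eta$ for $|i-j|=1$.

Call $i$ \emph{heavy} if $m_i\ge C_1\sqrt\eta$, for a large absolute constant $C_1$. Call $i$ a \emph{peak} if it is heavy and $m_{i\pm1}\le2m_i$. From a heavy $i$, move repeatedly to a neighbor of more than twice the current mass. The walk ends at a peak $a(i)$. Summing a geometric series along it gives
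\begin{equation}\label{eq:chain}
m_{a(i)}\ge m_i,\qquad \clip{c_i-c_{a(i)}}\lesssim\sqrt\eta/m_i .
\end{equation}

{\bf Step 2: Windows around a peak.} Let $a$ be a peak. By \eqref{eq:near} and the choice of $C_1$, the set $S_a^\circ=S_a\cap\{|g-c_a|\le1/4\}$ has mass at least $m_a/2$. Let
\[
O_a=A_a\cup\{|Y-a-c_a|<1\}.
\]
On $O_a\setminus A_a$ we have $|X-a|\ge3/2$, hence $|g-c_a|\ge1/2$. So on $(O_a\setminus A_a)\times S_a^\circ$ we have $|Y-Y'|\le2$ and $|g-g'|\ge1/4$, which forces $\hel\gtrsim1$. It follows that $\mu(O_a\setminus A_a)\lesssim\eta/m_a$. Together with $\mu(A_a)\le5m_a$ and \eqref{eq:near}, this gives $\mu(O_a)\lesssim m_a$ and $\int_{O_a}\clip{g-c_a}^2d\mu\lesssim\eta/m_a$. By Cauchy--Schwarz,
\begin{equation}\label{eq:window}
\int_{O_a}\clip{g-c_a}\,d\mu\lesssim\sqrt\eta .
\end{equation}

{\bf Step 3: Two peaks.} Let $a,b$ be peaks. Put
\begin{gather*}
\Delta=c_a-c_b,\qquad v=\max\{e^{-|a-b|},e^{-|a-b+\Delta|}\}\ge1/\kappa,\qquad \omega=\clip{g-c_a}+\clip{g'-c_b},\\
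w^*=\phi(X-a)\phi(X'-b),\qquad w=\phi(Y-a-c_a)\phi(Y'-b-c_b).
\end{gather*}
Both $w$ and $w^*$ vanish outside $O_a\times O_b$, and $|w-w^*|\le\omega$. By \eqref{eq:window},
\begin{equation}\label{eq:mismatch}
\Eo_n|w-w^*|+\Eo_n[w\omega]\lesssim\sqrt\eta .
\end{equation}
Consider
\[
\psi=w^*(o-p)-w(o-q)=w(q-p)-(w-w^*)(o-p).
\]
Both $\theta^*$ and $\theta$ pass (T3), so $|\Eh_n\psi|\lesssim\sqrt{v\iota/n}+\iota/n$. Wherever $w$ or $w^*$ is nonzero, Lemma~\ref{lem:logit}(a,b) gives $p(1-p)\lesssim v+\hel^2$. Hence
\[
\Eo_n\psi^2=\Eo_n[w^2(q-p)^2]+\Eo_n[(w-w^*)^2p(1-p)]\lesssim\eta+v\sqrt\eta .
\]
Since $\Eo_n\psi=\Eo_n[w(q-p)]$, Lemma~\ref{lem:good}(d) yields
\begin{equation}\label{eq:score}
|\Eo_n[w(q-p)]|\lesssim\sqrt{v\iota/n}+v\sqrt\eta+\eta .
\end{equation}

We next show that, for absolute constants $c,C>0$,
\begin{equation}\label{eq:point}
\mathrm{sign}(\Delta)(q-p)\ge cv\clip{\Delta}-C(v\omega+\hel^2)\qquad\text{on }\{w\ne0\}.
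\end{equation}
On this set $s=Y-Y'-\Delta$ is within $2$ of $a-b$. Suppose first that $\omega<1$. Then $|X-X'-s|\le\omega$, so $|p-\sigma(s)|\lesssim v\omega$. Also $q-\sigma(s)$ has the sign of $\Delta$, and has size $\gtrsim v\clip{\Delta}$ by Lemma~\ref{lem:logit}(a). This gives \eqref{eq:point}. If $\omega\ge1$, it follows from $|q-p|\lesssim v+\hel^2$, which is Lemma~\ref{lem:logit}(b).

On $S_a^\circ\times S_b^\circ$ we have $w\ge1/16$, so $\Eo_nw\ge m_am_b/64$. Multiply \eqref{eq:point} by $w$, integrate, use \eqref{eq:mismatch} and \eqref{eq:score}, and divide by $v$. We obtain
\[
m_am_b\clip{c_a-c_b}\lesssim\epsilon:=\sqrt\eta+\sqrt{\kappa\iota/n}+\kappa\eta .
\]

{\bf Step 4: All bins.} We have $m_im_j\clip{c_i-c_j}\lesssim\epsilon$ for all $i,j$. This is immediate if one of the bins is not heavy, and otherwise follows from Step 3 and \eqref{eq:chain}. By \eqref{eq:near} and Cauchy--Schwarz, $\int_{S_j}|g-c_j|\,d\mu\lesssim H\sqrt\eta$. Therefore
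\[
m_i|c_i-\bar g|\le\sum_jm_im_j|c_i-c_j|+\sum_j\int_{S_j}|g-c_j|\,d\mu\lesssim H^2\epsilon .
\]
Multiplying by $n\le T$ proves \eqref{eq:key2}.\qed

\section{Proof of Theorem~\ref{thm:ts}}\label{app:ts}
{\bf Step I: Centering.} Let $\gap_t=V^*-V^{\pi^t}$. The regret of round $t$ lies in $[0,2H]$, and its conditional mean is at most $2\,\gap_t+\frac2{2t-1}\sum_{k<t}\gap_k$. These means sum to $O(\iota\sum_t\gap_t)$. By Lemma~\ref{lem:known}(a), we also have $\Reg(T)\lesssim\iota\sum_t\gap_t+H\iota$ with probability at least $1-\delta/2$. It remains to bound $\sum_t\gap_t$.

For $t\ge2$, let $g^t,\bar g^t,c_i^t$ be the quantities of Lemma~\ref{lem:key} for $\theta^t$ and $n=t-1$. By \eqref{eq:tele},
\[
\gap_t=W_t(\theta^*)-W_t(\theta^t)+\Gamma_t,\qquad\Gamma_t=\Ec(f^t,\pi^t)-\Eh_{t-1}[g^t(\tau)],\qquad|\Gamma_t|\le2H .
\]
Call $t\ge2$ \emph{good} if $\theta^t\in\Vc_{t-1}$. We show below that, on the event of Lemma~\ref{lem:good},
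\begin{equation}\label{eq:goal}
\sum_{t\text{ good}}|\Gamma_t|\lesssim\iota^2B_T .
\end{equation}
For the optimistic variant, on that event every $t\ge2$ is good and $W_t(\theta^*)-W_t(\theta^t)\le1/T$. So \eqref{eq:goal} proves part (2).

For TS, both $W_t$ and $\Vc_{t-1}$ are determined by the history, and given the history $\theta^t$ and $\theta^*$ have the same law. Hence $\E[W_t(\theta^*)-W_t(\theta^t)]=0$ and $\Pr(\theta^t\notin\Vc_{t-1})=\Pr(\theta^*\notin\Vc_{t-1})\le\delta$. So \eqref{eq:goal} gives $\E\sum_t\gap_t\lesssim\iota^2B_T+HT\delta+H$, which proves part (1).

To prove \eqref{eq:goal}, define a $T\times T$ matrix by
\[
K_{kt}=\Ec(f^t,\pi^k)-\sum_ic_i^t\mu_k(S_i)\quad\text{for good }t,\qquad K_{kt}=0\quad\text{otherwise}.
\]
For good $t$,
\begin{equation}\label{eq:split}
\Gamma_t=K_{tt}+\sum_i\mu_t(S_i)(c_i^t-\bar g^t)+\big(\bar g^t-\Eh_{t-1}[g^t(\tau)]\big).
\end{equation}
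By Lemma~\ref{lem:good}(c), the absolute values of the last terms sum to $O(H\sqrt{LT})$.

{\bf Step II: Errors inside bins.} Define
\[
M_k(i)=1+\sum_{j<k}\mu_j(S_i),\qquad w_k=T\sum_i\frac{\mu_k(S_i)}{M_k(i)} .
\]
Since $M_k(i)\le T$, we have $w_k\ge1$. Since $x\le2\log(1+x)$ on $[0,1]$,
\begin{equation}\label{eq:weights}
\sum_{k\le T}w_k\le2T(H+1)\log(1+T).
\end{equation}
Fix a good $t$, and let $n=t-1$ and $m_i=\bar\mu_n(S_i)$. For $k\le n$ we have $M_k(i)/T\le m_i+1/T$. Cauchy--Schwarz gives
\[
\Big(\sum_i\int_{S_i}(g^t-c_i^t)\,d\mu_k\Big)^2\le w_k\sum_i\Big(m_i+\frac1T\Big)\int_{S_i}(g^t-c_i^t)^2\,d\mu_k .
\]
Divide by $w_k$ and sum over $k\le n$. By \eqref{eq:key1} the result is $O(\kappa_0^2H^2L)$. The rest of $K_{kt}$ is $\Ec(f^t,\pi^k)-\int g^td\mu_k$, which Lemma~\ref{lem:good}(b) controls. Also $|K_{tt}|\le2H$. Hence $\sum_{k\le t}K_{kt}^2/w_k\lesssim\kappa_0^2H^4L$.

The entries of $K$ are bounded by $2H^2$. By Assumption~\ref{as:dim}, $K$ is entrywise within $H/\sqrt T$ of a matrix of rank at most $dH+H+1$. Lemma~\ref{lem:pot} and \eqref{eq:weights} give
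\[
\sum_t|K_{tt}|\lesssim\iota\kappa_0H^3\sqrt{dLT}.
\]

{\bf Step III: Offsets.} For good $t$, \eqref{eq:key2} and $|c_i^t-\bar g^t|\le2H\lesssim\Lambda$ give $|c_i^t-\bar g^t|\lesssim\Lambda/M_t(i)$. So the middle terms of \eqref{eq:split} contribute $O(\Lambda\sum_tw_t/T)=O(H\iota\Lambda)$. The two values of $\Lambda$ prove \eqref{eq:goal} for \eqref{eq:btl} and for the first term of \eqref{eq:gen}.

For the second term of \eqref{eq:gen}, use $K_{kt}=\Ec(f^t,\pi^k)-\bar g^t$ for good $t$, and $w_k=1$. The middle term of \eqref{eq:split} then disappears. As in the proof of Lemma~\ref{lem:key},
\[
\sum_{k\le n}\Big(\int g^td\mu_k-\bar g^t\Big)^2\le n\,\mathrm{Var}_{\bar\mu_n}(g^t)\lesssim\kappa^2L .
\]
Since $\kappa\ge2H$, Lemma~\ref{lem:pot} applies with rank $dH+1$ and $\beta=O((\kappa^2+\chi H^4)L)$. This completes the proof.\qed

\section{Proof of Theorem~\ref{thm:debias}}
\begin{lemma}\label{lem:debias}
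In a call to $\textsc{Debias}$ with $D$-dimensional features, let $a(\tau)=\E_{\tau'}[\Upsilon(\tau,\tau')r^*(\tau')]$ and $u=\E_\rho[\tilde x(r^*(\tau)-a(\tau))]$. With probability at least $1-\delta/T$,
\[
\|\hat u-u\|\lesssim\sqrt D\big(\sqrt{v\iota/n}+H\kappa L/n\big),
\]
where $v=H$ in local mode and $v=\kappa$ in global mode.
\end{lemma}
\begin{proof}
Let $\hel=\hel(p^{r^*},p^{\hat r})$. The argument for \eqref{eq:mle}, applied to the first $n$ rounds of the call, gives $\E_\rho\hel^2\lesssim L/n$ with probability at least $1-\delta/(2T)$. Condition on those rounds. By construction,
\[
\E_{\tau'}\Upsilon=1,\qquad \Upsilon/\sigma'(\hat\Delta)\lesssim\kappa,\qquad \E_\rho[\Upsilon^2/\sigma'(\hat\Delta)]\lesssim v .
\]
To see the last bound in local mode, split according to the bin of $\tau$. A bin with $\hat m_i\ge1/\kappa$ contributes $O(1)$, because $|\hat\Delta|\le1$ wherever $\Upsilon\ne0$. Any other bin contributes at most $\kappa\hat m_i\le1$.

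The first identity shows that $u=\E_\rho[\tilde x\Upsilon(r^*(\tau)-r^*(\tau'))]$. By Lemma~\ref{lem:logit}(c), the bias satisfies
\[
\|\E\hat u-u\|\lesssim\sqrt D\,H\,\E_\rho[\Upsilon\hel^2/\sigma'(\hat\Delta)]\lesssim\sqrt D\,H\kappa L/n .
\]
Each summand in $\hat u$ has norm $O(\sqrt D\kappa)$. By Lemma~\ref{lem:logit}(a,b), $\E[(o-\sigma(\hat\Delta))^2\mid\tau,\tau']\lesssim\sigma'(\hat\Delta)+\hel^2$. So the second moment of a summand is $O(D(v+\kappa^2L/n))$. Apply Lemma~\ref{lem:known}(b) and $\iota\le L$.
\end{proof}

{\bf Step I: Projection.} Let $\rho,\tilde x$ be as in Lemma~\ref{lem:known}(c), and let $y:\Pi\to\R$ be uniformly within $\epsilon$ of a linear function of the features. Since $\E_\rho\tilde x\tilde x^\top=I$, the map $y\mapsto\langle\tilde x_\pi,\E_\rho[\tilde xy]\rangle$ fixes linear functions, and $\|\E_\rho[\tilde xy']\|\le\|y'\|_\infty$ for every $y'$. Hence
\begin{equation}\label{eq:proj}
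|\langle\tilde x_\pi,\E_\rho[\tilde x\,y]\rangle-y(\pi)|\le(1+\sqrt D)\epsilon .
\end{equation}

{\bf Step II: Accuracy of one phase.} With probability at least $1-\delta$, Lemma~\ref{lem:debias} holds in all completed calls. Consider a completed phase. In its local call $D=dH+1$, and $a(\tau)$ equals a constant $a_i$ on $S_i(\hat r)$. Thus
\[
\langle\tilde x_\pi,u\rangle=\langle\tilde x_\pi,\E_\rho[\tilde xV]\rangle-\sum_ia_iz_{\pi,i},
\]
where $V$ denotes the map $\pi\mapsto V^\pi$. By \eqref{eq:proj} with $\epsilon=H/\sqrt T$, and by Lemma~\ref{lem:debias},
\[
\epsilon_1:=\max_{\pi\in\Pi}\Big|V^\pi-U(\pi)-\sum_ia_iz_{\pi,i}\Big|\lesssim dH^{3/2}\sqrt{\iota/n}+dH^2\kappa L/n .
\]
In the global call $D=H+2$, and $a(\tau)$ is a single constant $\bar a$. The function $y=V-\bar a-U$ is within $\epsilon_1$ of a linear function of $z_\pi$. The target $u'$ of this call satisfies $u'-\E_{\rho'}[\tilde zU]=\E_{\rho'}[\tilde zy]$. A second use of \eqref{eq:proj} and Lemma~\ref{lem:debias} gives
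\[
\max_{\pi\in\Pi}|\hat V(\pi)-(V^\pi-\bar a)|\lesssim\sqrt H\epsilon_1+H\sqrt{\kappa\iota/n}+H^2\kappa L/n .
\]
So the left side is at most $\varepsilon_n$ when $C_0$ is large.

{\bf Step III: Summing over phases.} With known transitions, $\pi_f$ is optimal for the reward $r^f$. The initial set $\Pi$ therefore contains a policy within $2H\alpha\le2/T$ of optimal. By Step II, the best policy of that set is never removed, and every survivor of phase $n$ has gap at most $4\varepsilon_n+2/T$. The next phase lasts at most $8n$ rounds. Hence $\Reg(T)\lesssim H+\sum_nn\varepsilon_n$, summed over powers of two up to $T$. This is the claimed bound.\qed

\section{Proof of Theorem~\ref{thm:lower}}
In all our instances the first action leads, with reward zero, to a possibly random absorbing state $x$. That state pays $R(x)/(H-1)$ at each later step, so the return is $R(x)\in[0,H-1]$. Only the function $R$ is unknown, and $\Theta$ contains the pair $(Q^*,r^*)$ of each candidate $R$. The Bellman error $\Ec(f,\pi)$ is then a difference of two expected returns of the first action of $\pi$. It suffices to treat the four terms separately, each capped at $T$, and to choose the instance for the largest.

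{\bf The dimension term.} Let $k=\lfloor\min\{d,\ell\}/\log d\rfloor\ge1$ and $A=\lfloor d/k\rfloor\ge2$. Actions $a$ and parameters $\vartheta$ range over $\{1,\dots,A\}^k$. The return of $a$ is $\epsilon\sum_l\mathbf 1\{a_l=\vartheta_l\}$, where $\epsilon=\min\{1/k,\frac12\sqrt{A/T}\}$. The rank is at most $kA\le d$, and $\log|\Theta|\le\ell$.

Fix $l$ and the other coordinates of $\vartheta$. Let $\mathbb P_j$ be the law of the interaction when $\vartheta_l=j$, and let $\mathbb P_0$ be its law when the $l$th summand is deleted. Let $n_j$ count the trajectories with $a_l=j$. We have
\begin{equation}\label{eq:kl}
\mathrm{KL}\big(\mathrm{Ber}(\sigma(s))\,\|\,\mathrm{Ber}(\sigma(s'))\big)\le\tfrac12(s-s')^2\max_{x\text{ between }s,s'}\sigma'(x).
\end{equation}
So $\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le\epsilon^2\E_0n_j/8$. The inequalities of Pinsker and Jensen give
\[
\frac1A\sum_j\E_jn_j\le\frac{2T}A+2T\epsilon\sqrt{\frac T{8A}}\le\frac{3T}2 .
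\]
Summing over $l$, the regret is at least $k\epsilon T/2\gtrsim\min\{T,\sqrt{d\min\{d,\ell\}T/\log d}\}$.

The remaining instances have at most $d$ first actions, so Assumption~\ref{as:dim} holds for them.

{\bf The term $\sqrt{\kappa T}$.} There are two actions. Action 1 has return $H-2$. Action 2 has return $H-1$ with probability $1-\lambda$, where $\lambda=1/(H-3/2)$. Otherwise it leads to a uniform state of a \emph{low region}. If the average return of that region is $y$, then
\begin{equation}\label{eq:gadget}
V^{\text{action 2}}-V^{\text{action 1}}=\lambda(y-1/2).
\end{equation}
Let the region be a single state with return $1/2\pm\epsilon$, where $\epsilon=c\min\{1,\sqrt{\kappa/T}\}$. The sign affects only comparisons whose return gap is at least $H-3$. By \eqref{eq:kl}, each round contributes $O(\epsilon^2/\kappa)$ to the divergence. For small $c$ the two laws of the interaction are within $1/2$ in total variation. Each trajectory then uses the wrong action with probability at least $1/4$, and the regret is $\gtrsim\min\{T,\sqrt{\kappa T}\}/H$.

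For the last two terms we use tables of returns that look like fresh noise.

\begin{lemma}\label{lem:table}
Let $\nu$ be a law on two points, one of which has mass $q$. Let $1\le k\le m$ satisfy $\Pr(\mathrm{Bin}(m,q)>k)\le0.01$, and let $M\ge10^4\sum_{i\le k}\binom mi$. For every large enough finite set $\mathcal X$ there are tables $R^1,\dots,R^M:\mathcal X\to\mathrm{supp}\,\nu$ with two properties.
\begin{enumerate}
\item[(a)] The average of each table is within $0.01$ of the mean of $\nu$.
\item[(b)] If $J$ and $x_1,\dots,x_m$ are independent and uniform, the law of $(x_l,R^J(x_l))_{l\le m}$ is within $0.05$ of $(\mathrm{Unif}(\mathcal X)\otimes\nu)^{\otimes m}$ in total variation.
\end{enumerate}
\end{lemma}
\begin{proof}
Draw all entries independently from $\nu$. Given distinct $x_1,\dots,x_m$, the law of $(R^J(x_l))_l$ is the empirical law $\hat\nu$ of $M$ samples from $\nu^{\otimes m}$. The distance is the sum over patterns of $(\nu^{\otimes m}-\hat\nu)_+$. Patterns with more than $k$ occurrences of the point of mass $q$ contribute at most $0.01$. By Cauchy--Schwarz, the others contribute at most $(\sum_{i\le k}\binom mi/M)^{1/2}\le0.01$ in expectation. For large $\mathcal X$, repeated states have probability at most $0.005$. By Markov's inequality, (b) holds with probability at least $1/2$. The probability of (a) tends to one as $\mathcal X$ grows.
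\end{proof}
We apply the lemma with $x_l$ the state reached on the $l$th visit to a region. During its first $m$ visits, the interaction is a randomized function of the pairs in (b). It is therefore within $0.05$ of an \emph{ideal} interaction, in which each visit has a fresh, unobserved return drawn from $\nu$.

{\bf The term $\kappa\ell$.} If $\ell<2H$, the previous bound already gives $\min\{T,\kappa\ell\}/H^2$ up to a constant. Otherwise, use the same two actions with a large low region, and let
\[
\nu_0=(1-q_0)\delta_0+q_0\delta_{H-2},\qquad \nu_1=(1-q_1)\delta_1+q_1\delta_{H-1}.
\]
We choose $q_0,q_1$ so that $\gamma(z)=(\sigma(z-H+2),\sigma(z-H+1))$ has the same mean under both laws:
\[
q_0\big(\gamma(H-2)-\gamma(0)\big)-q_1\big(\gamma(H-1)-\gamma(1)\big)=\gamma(1)-\gamma(0).
\]
In the variables $q_i'=q_ie^{H-2}/(e-1)$, this system converges as $H\to\infty$ to
\[
\tfrac12q_0'-\sigma(1)q_1'=1,\qquad \sigma(-1)q_0'-\tfrac12q_1'=1/e .
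\]
The limit is nonsingular, with solution $q_0'\approx4.33$ and $q_1'\approx1.59$. So for $H\ge H_0$ we have $0<q_0,q_1\lesssim1/\kappa$. The mean of $\nu_0$ is then at most $0.1$, and the mean of $\nu_1$ is at least $1$.

The two ideal interactions have the same law. Indeed, a comparison of the low region with either known return has the same law by the choice of $q_0,q_1$, and a comparison inside the low region is a fair coin.

Let $k=\lfloor\ell/(2H)\rfloor$, $T_0=\lfloor c\kappa k\rfloor$ and $m=2T_0$. Take $c$ small and then $H_0$ large. Then $k\le m$, Markov's inequality gives the binomial condition of Lemma~\ref{lem:table}, and $\sum_{i\le k}\binom mi\le(em/k)^k\le\kappa^k$. Let $\Theta$ consist of $M=\lceil10^4\kappa^k\rceil$ tables for each of $\nu_0$ and $\nu_1$, counted with multiplicity. Then $\log|\Theta|\le2Hk\le\ell$. Over $T_0$ rounds, the two mixtures are within $0.1$ in total variation. By \eqref{eq:gadget} they have opposite optimal actions, with gap at least $1/(4H)$. So the regret is
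\[
\gtrsim\min\{T,T_0\}/H\gtrsim\min\{T,\kappa\ell\}/H^2 .
\]

{\bf The term $d\ell$.} There are $d$ actions, each leading to a uniform state of its own region. All returns equal $1$, except in the region of one unknown action $j$. That region carries a table for
\[
\nu=(1-q)\delta_0+q\delta_3,\qquad (1-q)\sigma(-1)+q\sigma(2)=1/2 .
\]
Here $q>0.377$, so action $j$ is better than the others by more than $0.1$. Use Lemma~\ref{lem:table} with $k=m=\lfloor\ell/2\rfloor$ and $M=10^42^m$. Since $\ell\ge10\log d$, we have $\log|\Theta|=\log(dM)\le\ell$.

In the ideal interaction all labels are fair coins, whatever $j$ is. Let $T_0=\min\{T,\lfloor dm/8\rfloor\}$, and let $n_j$ count the uses of action $j$ in the first $T_0$ rounds. For uniform $j$, Markov's inequality shows that $n_j\le8T_0/d$ with ideal probability at least $3/4$. Since $8T_0/d\le m$, this event has probability at least $0.7$ in the real interaction. On it, at least $T_0$ trajectories are suboptimal, because $d\ge8$. The regret is $\gtrsim T_0\gtrsim\min\{T,d\ell\}$.\qed

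\section{Technical lemmas}
\begin{lemma}[Known results]\label{lem:known}
\begin{enumerate}
\item[(a)] (Freedman's inequality \cite{Bey}.) Let $\xi_k$ be martingale differences with $|\xi_k|\le b$, and let $0<\lambda\le1/b$. With probability at least $1-\delta$, $\sum_{k\le n}\xi_k\le\lambda\sum_{k\le n}\E_k\xi_k^2+\log(1/\delta)/\lambda$.
\item[(b)] (Vector Bernstein inequality \cite{Pin}.) Let $\xi_k$ be i.i.d.\ Euclidean vectors with $\|\xi_k\|\le b$ and $\E\|\xi_k\|^2\le v$. With probability at least $1-\delta$, $\|n^{-1}\sum_{k\le n}\xi_k-\E\xi_1\|\lesssim\sqrt{v\log(2/\delta)/n}+b\log(2/\delta)/n$.
\item[(c)] (Kiefer and Wolfowitz \cite{KW}.) For finitely many $x_\pi\in\R^D$ there is a distribution $\rho$ such that $\Sigma=\E_\rho xx^\top$ is invertible on their span, and $\tilde x_\pi=\Sigma^{-1/2}x_\pi$ satisfies $\|\tilde x_\pi\|^2\le D$ for every $\pi$.
\end{enumerate}
\end{lemma}

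\begin{lemma}\label{lem:logit}
Let $q=\sigma(s)$, $p=\sigma(s')$ and $\hel=\hel(p,q)$.
\begin{enumerate}
\item[(a)] $e^{-|s|}/4\le\sigma'(s)\le e^{-|s|}$, and $\max\{e^{-|s|},e^{-|s'|}\}\clip{s-s'}\lesssim|p-q|\le\hel$.
\item[(b)] $|p-q|+p(1-p)\lesssim e^{-|s|}+\hel^2$.
\item[(c)] If $|s|,|s'|\le H$, then $|p-q-\sigma'(s)(s'-s)|\lesssim H\hel^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) We have $\sigma'(s)=1/(2+e^s+e^{-s})$. Integrate it over a subinterval of length $\clip{s-s'}$ next to either endpoint. The bound $|p-q|\le\hel$ follows from Cauchy--Schwarz.

(b) By symmetry assume $s\le0$. Then $q\le e^{-|s|}$ and $p\le2q+2\hel^2$.

(c) Again assume $s\le0$. If $|s'-s|\le1$, then $|\sigma''|\lesssim q$ and $(\sqrt\sigma)'\gtrsim\sqrt q$ between $s$ and $s'$. So the left side is $\lesssim q(s'-s)^2\lesssim\hel^2$. Otherwise, log-concavity of $\sigma$ gives $p/q\ge2\sigma(1)>1.4$ or $p/q\le2\sigma(-1)<0.6$. Then $\hel^2\gtrsim\max\{p,q\}$, while the left side is at most $\max\{p,q\}+2Hq$.
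\end{proof}

The last lemma is a weighted form of the standard elliptical potential argument.
\begin{lemma}\label{lem:pot}
Let $b,D\ge1$, and let $K\in[-b,b]^{T\times T}$ be entrywise within $\zeta\le b$ of a matrix $A$ of rank at most $D$. Let $w_k\ge1$ and $\beta\ge\max\{1,T\zeta^2\}$. If $\sum_{k\le t}K_{kt}^2/w_k\le\beta$ for all $t$, then
\[
\sum_t|K_{tt}|\lesssim\Big(D\beta\log(1+4Tb^2)\sum_tw_t\Big)^{1/2}.
\]
\end{lemma}
\begin{proof}
Take a rank factorization $A_{kt}/\sqrt{w_k}=\langle x_k,y_t\rangle$, normalized so that $\sum_kx_kx_k^\top=4Tb^2I$. Then $\|y_t\|\le1$. With $G_t=I+\sum_{k\le t}x_kx_k^\top$,
\[
y_t^\top G_ty_t\le1+2\beta+2T\zeta^2\le5\beta .
\]
Also $x_t^\top G_t^{-1}x_t=1-\det G_{t-1}/\det G_t$, so
\[
\sum_tx_t^\top G_t^{-1}x_t\le\log\det G_T\le D\log(1+4Tb^2).
\]
Finally $|K_{tt}|\le\zeta+(5\beta w_t\,x_t^\top G_t^{-1}x_t)^{1/2}$. Sum over $t$, and use Cauchy--Schwarz and $T\zeta\le\sqrt{\beta T}$.
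\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{AKJ} N. Ailon, Z. Karnin and T. Joachims. Reducing dueling bandits to cardinal bandits. ICML, 2014.
\bibitem{GINOP} A. Ben Yahmed, M. Abeille and C. Calauz\`enes. On the complexity of preference-based bandits. arXiv:2609.39351, 2026.
\bibitem{Bey} A. Beygelzimer, J. Langford, L. Li, L. Reyzin and R. Schapire. Contextual bandit algorithms with supervised learning guarantees. AISTATS, 2011.
\bibitem{CJRX} F. Chen, Z. Jia, A. Rakhlin and T. Xie. Outcome-based online reinforcement learning: algorithms and fundamental limits. arXiv:2505.20268, 2025.
\bibitem{SEPOPO} M. Chen, Y. Chen, W. Sun and X. Zhang. Avoiding exp(R) scaling in RLHF through preference-based exploration. arXiv:2502.00666, 2025.
\bibitem{ChenHITL} X. Chen, H. Zhong, Z. Yang, Z. Wang and L. Wang. Human-in-the-loop: provably efficient preference-based reinforcement learning with general function approximation. arXiv:2205.11140, 2022.
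\bibitem{DML} V. Chernozhukov et al. Double/debiased machine learning for treatment and structural parameters. Econometrics Journal 21, 2018.
\bibitem{FF} S. Feng and J. Fu. Thompson sampling in online RLHF with general function approximation. arXiv:2505.23927, 2025.
\bibitem{HKRR} U. H\'ebert-Johnson, M. Kim, O. Reingold and G. Rothblum. Multicalibration: calibration for the (computationally-identifiable) masses. ICML, 2018.
\bibitem{Jiang} N. Jiang, A. Krishnamurthy, A. Agarwal, J. Langford and R. Schapire. Contextual decision processes with low Bellman rank are PAC-learnable. ICML, 2017.
\bibitem{JLM} C. Jin, Q. Liu and S. Miryoosefi. Bellman eluder dimension: new rich classes of RL problems, and sample-efficient algorithms. NeurIPS, 2021.
\bibitem{KW} J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. Canadian Journal of Mathematics 12, 1960.
\bibitem{LSW} T. Lattimore, C. Szepesv\'ari and G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. ICML, 2020.
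\bibitem{Pav} N. Pavlovic, S. Vakili and Q. Zhao. Learning kernel-based MDPs from episodic preferential feedback. arXiv:2605.23650, 2026.
\bibitem{Pin} I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. Annals of Probability 22, 1994.
\bibitem{RVR} D. Russo and B. Van Roy. Learning to optimize via posterior sampling. Mathematics of Operations Research 39, 2014.
\bibitem{Saha} A. Saha, A. Pacchiano and J. Lee. Dueling RL: reinforcement learning with trajectory preferences. AISTATS, 2023.
\bibitem{SOK} A. Schlaginhaufen, R. Ouhamma and M. Kamgarpour. Efficient preference-based reinforcement learning: randomized exploration meets experimental design. arXiv:2506.09508, 2025.
\bibitem{Shi} M. Shi, Y. Liang, N. Shroff and A. Swami. Regret bounds for reinforcement learning from multi-source imperfect preferences. arXiv:2603.20453, 2026.
\bibitem{WLJ} Y. Wang, Q. Liu and C. Jin. Is RLHF more difficult than standard RL? arXiv:2306.14111, 2023.
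\bibitem{WuSun} R. Wu and W. Sun. Making RL with preference-based feedback efficient via randomization. arXiv:2310.14554, 2023.
\bibitem{Wyner} A. Wyner. The common information of two dependent random variables. IEEE Transactions on Information Theory 21, 1975.
\bibitem{XPO} T. Xie et al. Exploratory preference optimization: harnessing implicit $Q^*$-approximation for sample-efficient RLHF. ICLR, 2025.
\bibitem{SICDB} C. Zhang, X. Li, Q. Di, W. Zhang and Q. Gu. Saturation-insensitive dueling bandits with general function approximation. arXiv:2609.33011, 2026.
\bibitem{FRW} Y. Zhang, A. Belloni, E. Fang, J. Lu and X. Xu. Fisher random walk: automatic debiasing contextual preference inference for large language model evaluation. Preprint, 2025.
\end{thebibliography}
\end{document}
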